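# Rate-Optimal Random-Order Packing in Linear Time, and a Faster Solver for Offline Packing LPs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study packing linear programs (LPs) with $n$ columns and $N$ nonzeros, at most $s$ of them in any column, in which every capacity is at least $B\ge1$ times the largest entry of its row. When the columns arrive in random order and $B\gtrsim\log(2s)$, the best competitive ratio is $1-\Theta(\sqrt{\log(2s)/B})$. The algorithm known to attain it solves an LP at every arrival. We attain it with a price-based algorithm that is given $n$, $s$ and $B$ and runs in $O(N)$ expected total time. It violates no constraint and needs no bound on the rewards, no estimate of the optimum and no non-degeneracy.

We then accelerate variable duplication. This yields a randomized solver that approximates any packing LP and its covering dual to relative error $\varepsilon$ in $O(N\log(s/\varepsilon)/\varepsilon)$ expected arithmetic operations. Its number of passes does not depend on the numbers of rows and columns, and it decreases as $B$ grows.

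## 1 Introduction

Algorithms for online LPs fall into two families. LP-based algorithms re-optimize over the columns seen so far. For packing LPs in random order, Kesselheim et al. (2014) showed that this achieves relative gap $O(\sqrt{\log(2s)/B})$ for arbitrary rewards. No online algorithm has a better rate (Kleinberg, 2005; Agrawal et al., 2014).

First-order algorithms instead keep one price per constraint and compare each reward with the price of its column. Gao et al. (2023) implemented such a method in time linear in the number of nonzeros. They proposed using it on offline LPs, with $K$ copies of each variable to improve accuracy.

The guarantees of the fast family are much weaker. Those of Gao et al. are additive, grow polynomially with the number of constraints $m$, and allow constraint violation. They require bounded rewards and capacities proportional to $n$, and they improve only as $1/\sqrt K$. This leaves the following question.

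> *Can a linear-time online algorithm be as accurate as re-solving, and can duplication outperform the best offline solvers?*

For packing LPs we answer the first part affirmatively, up to the constant in the gap. For the second part, we improve the best known running times of order $\widetilde O(N/\varepsilon)$.

**First-order Methods for Packing LPs.** Allen-Zhu and Orecchia (2019) gave the first width-independent packing solver with running time $\widetilde O(N/\varepsilon)$, and Wang et al. (2016) extended it to covering. Diakonikolas and Kornowski (2026) recently reached this rate deterministically and in parallel. In these bounds the number of passes grows with the dimension of the LP.

Koufogiannakis and Young (2014) obtain a different trade-off, which remains preferable for dense matrices at moderate accuracy. Dimension-free bounds are known for weighted matching (Duan and Pettie, 2014; Zheng and Henzinger, 2023). They are also known, with a higher power of $1/\varepsilon$, when the normalized row and column sums are both bounded (Kuhn et al., 2006).

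**Simple and Fast Online LP.** Li et al. (2020) and Balseiro et al. (2023) analyze dual subgradient and mirror descent methods for bounded data. Agrawal and Devanur (2015) and Gupta and Molinaro (2016) obtain relative guarantees from multiplicative weights. Their bounds involve $\log m$ rather than $\log s$, and they set the scale of the prices by solving LPs on samples to estimate the optimum.

**Contributions.** Our results concern LPs with nonnegative data. Write $L=1+\ln s$.

- We give an online algorithm for the random permutation model, with $n,s,B$ known, that makes irrevocable binary decisions and is always feasible. Its expected relative gap is at most $180\sqrt{L/B}$, and its expected total running time is $O(N)$ (**Theorem 1**). Apart from price updates, it only computes weighted medians. To our knowledge, it is the first algorithm to reach this rate without an LP solver.
- We give a duplication scheme in which each copy of a variable revises the decision of the previous copy. With $\Lambda=\ln(1+4s^2/\varepsilon)$, it certifies an expected relative gap $O(\varepsilon)$ using
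$$K=O\Big(\log\tfrac1\varepsilon+\tfrac1\varepsilon\Big(\sqrt{\tfrac\Lambda B}+\tfrac\Lambda B\Big)\Big)$$
copies per variable on average (**Theorem 2**). Hence packing and covering LPs are approximated in $O(N\log(s/\varepsilon)/\varepsilon)$ expected time (**Corollary 2**).

**Table 1.** Online guarantees in random order, and offline running times for relative error $\varepsilon$. In the online part, $\widetilde O$ hides logarithms of $B$.

| Online algorithm | Gap | Computation |
|---|---|---|
| Kesselheim et al. | relative, $O(\sqrt{L/B})$ | one LP per arrival |
| Agrawal–Devanur; Gupta–Molinaro | relative, $\widetilde O(\sqrt{\log m/B})$ | prices, and LPs on samples |
| Gao et al. (bounded data, $B=\Theta(n)$) | additive, $O((m+\sqrt n)\log n+\sqrt{mn})$, with violation | $O(N)$ |
| **Theorem 1** | relative, $O(\sqrt{L/B})$ | $O(N)$ expected |

| Offline solver | Output | Time |
|---|---|---|
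| Koufogiannakis–Young | both | $O(N+(m+n)\log N/\varepsilon^2)$ |
| Allen-Zhu–Orecchia | packing | $O(N\log(N/\varepsilon)\log(1/\varepsilon)/\varepsilon)$ |
| Wang et al. | covering | $O(N\log^2(N/\varepsilon)\log(1/\varepsilon)/\varepsilon)$ |
| Diakonikolas–Kornowski | both | $O(\log N\log(N/\varepsilon)/\varepsilon)$ matrix–vector products |
| **Corollary 2** | both | $O(N\log(s/\varepsilon)/\varepsilon)$ expected |

**Other Related Work.** Under stochastic input with finite support or growth conditions, first-order methods achieve regret below $\sqrt n$ (Gao et al., 2025; Li and Zhang, 2026; Lyu, 2026). Faw et al. (2026) treat sample-based arrival models with $B=\Omega(\varepsilon^{-2}\log(m/\varepsilon))$.

Several of our ingredients have precedents.

- The price update resembles that of Buchbinder and Naor (2009), and we analyze it with a pessimistic estimator, as do Devanur et al. (2019).
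- Discarding earlier decisions appears in free disposal (Feldman et al., 2009), rounding with alterations (Bansal et al., 2012) and streaming matching (Paz and Schwartzman, 2017).
- Reusing a price trajectory on fresh data is an online-to-batch conversion (Cesa-Bianchi et al., 2004).
- The offline iteration is a form of accelerated coordinate descent (Fercoq and Richtárik, 2015; Allen-Zhu and Orecchia, 2019). Related methods have additive $1/K$ rates (Alacaoglu et al., 2022; Song et al., 2022).
- Splitting rows by scale parallels weight reductions for matching (Gupta and Peng, 2013; Bernstein et al., 2025).

**Outline of the Paper.** **Section 2** states the assumptions and introduces the repair cost, which underlies both analyses. **Section 3** presents the algorithms and their guarantees. **Section 4** applies them to sifting. The proofs are in the appendix.

## 2 Problem Setup and Assumptions

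**Notations.** We write $a_j$ for column $j$ of $A$, $[\cdot]_+$ for the positive part and $\mathbb I\{\cdot\}$ for an indicator. Column $j$ *uses* row $i$ if $a_{ij}>0$, and its *density* in that row is $c_j/a_{ij}$. Running times count real arithmetic operations, including $\exp$, $\log$, rounding and uniform random draws.

### 2.1 Linear Programming and Duality

We consider
$$\mathrm{OPT}=\max\{\langle c,x\rangle: Ax\le B\mathbf 1,\ 0\le x\le\mathbf 1\},\qquad A\in\mathbb R^{m\times n}.$$
By weak duality, every $y\ge0$ satisfies
$$f(y):=B\langle\mathbf 1,y\rangle+\sum_j[c_j-\langle a_j,y\rangle]_+\ \ge\ \mathrm{OPT}.$$

### 2.2 Assumptions

- **A1:** $A\in[0,1]^{m\times n}$ has no zero row or column, $c>0$, and $B\ge1$.
- **A2:** $A$ has $N$ nonzeros, at most $s$ in each column. The algorithm knows $n$, $s$ and $B$.
- **A3** (online setting only)**:** the columns arrive in uniformly random order.

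*Remark 1.* Unequal capacities $b_i$ with $a_{ij}\le b_i/B$ reduce to A1 by scaling the rows.

A standard packing LP $\max\{\langle c,x\rangle:Ax\le b,\ x\ge0\}$ reduces to A1 with $B=1$. Scale the rows so that $b=\mathbf 1$, and then scale the columns so that each has largest entry $1$. The bounds $x\le\mathbf 1$ become redundant.

### 2.3 Performance Measure

Our final outputs are feasible, and we measure them by the relative gap
$$\rho(\hat x)=1-\langle c,\hat x\rangle/\mathrm{OPT}.$$

For an intermediate solution $x\ge0$, we measure infeasibility by the reward lost in removing it. Let
$$\ell_i(x,r)=\sum_{j:\,c_j\ge ra_{ij}}a_{ij}x_j$$
be the load in row $i$ of the columns of density at least $r$. The *repair cost* at capacity $C$ is
$$P(x;C)=\sum_iP_i(x;C),\qquad P_i(x;C)=\int_0^\infty[\ell_i(x,r)-C]_+\,dr .$$

Column sparsity enters through
$$\sum_i\int_0^\infty\ell_i(x,r)\,dr=\sum_i\sum_{j:\,a_{ij}>0}c_jx_j\le s\langle c,x\rangle.\tag{1}$$
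This inequality takes the place of a union bound over the $m$ rows.

**Lemma 1.** *Order the columns using row $i$ by decreasing density. Let $e_{ij}\in[0,x_j]$ be the part of $x_j$ that lies beyond cumulative load $C$, and put $e_{ij}=0$ if $a_{ij}=0$.*

1. *We have $P_i(x;C)=\sum_jc_je_{ij}$. This is the least reward whose removal from $x$ brings the load of row $i$ to at most $C$.*
2. *The repaired vector $\hat x_j=x_j-\max_ie_{ij}$ satisfies $A\hat x\le C\mathbf 1$ and $\langle c,\hat x\rangle\ge\langle c,x\rangle-P(x;C)$. It can be computed in $O(N)$ time.*

## 3 Fast Online Algorithms for Packing LPs

### 3.1 Online Explicit Update

We first allow decisions to be repaired afterwards. Given $T$ columns and a capacity $C$, set
$$\eta=\sqrt{2L/C},\qquad \Gamma=\frac C{1+11\eta},\qquad d=\frac\Gamma T,\qquad \beta_t=(1+\eta d)^{-t},$$
$$C_0=(1+2\eta)\Gamma,\qquad C_1=(1+6\eta)\Gamma .$$

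**Algorithm 1: Explicit update with self-scaling prices**

Start from $w^1=0$. For $t=1,\dots,T$, process the column $(c_t,a_t)$ as follows.

1. Set $y^t=(\eta\beta_t/s)\,w^t$ and $x_t=\mathbb I\{(1-\beta_t)c_t>\langle a_t,y^t\rangle\}$.
2. If $x_t=1$, set $w_i^{t+1}=(1+\eta a_{it})w_i^t+c_t$ in every row that the column uses. Leave all other weights unchanged.

Only the prices of the rows used by the current column are evaluated. Each row takes its price scale from the rewards it has accepted. The weight $w_i$ is the total of these rewards, each inflated according to the load accepted after it. It therefore bounds the cost of discarding the oldest columns of the row.

**Lemma 2.** *Under A1 and A2, if $\eta\le1/23$, then for every sequence of columns*
$$\langle c,x\rangle-2P(x;C_0)\ \ge\ \sum_{t=1}^T\Big(d\langle\mathbf 1,y^t\rangle+[(1-\beta_t)c_t-\langle a_t,y^t\rangle]_+\Big).$$

**Lemma 3.** *Suppose in addition that $T\le n/3$, $C=BT/n$, and the $T$ columns are drawn uniformly without replacement. Then*
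$$\mathbb E\big[\langle c,x\rangle-2P(x;C_0)\big]\ge(1-15\eta)\tfrac Tn\,\mathrm{OPT}.$$

### 3.2 Irrevocable Decisions

Algorithm 1 may overload a row heavily while its price climbs through many scales. We therefore run it only on past columns and apply its prices to new ones. A second set of past columns tells each row which densities to turn away.

Put $n_0=n$ and $n_{k+1}=\lceil2n_k/3\rceil$ while $n_k\ge3$. Epoch $k$ consists of arrivals $n_{k+1}+1,\dots,n_k$, so the epochs occur in decreasing order of $k$. Epoch $k$ has $T=\lfloor n_k/3\rfloor$ arrivals and is preceded by at least $2T$ others. It receives capacity $C=BT/n$ in every row. Ties in density are broken by independent random labels on the columns.

**Algorithm 2: Online packing in linear time**

If $n\le B$, accept every column. Otherwise reject the first two arrivals, and all arrivals in epochs with $\eta>1/23$. In each remaining epoch, do the following.

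1. *Training.* Run Algorithm 1 on arrivals $1,\dots,T$ and record its weight updates. Call a column $(c,a)$ *tentative at position $t$* if $(1-\beta_t)c>\langle a,y^t\rangle$.
2. *Validation.* For $t=1,\dots,T$, give arrival $T+t$ position $t$. A column *passes* row $i$ if the tentative validation columns that precede it in that row's density order have load at most $C_1$. One weighted median per row determines this test.
3. *Decision.* Give the $T$ *live* arrivals of the epoch their positions by a uniformly random permutation. Accept a live column if all of the following hold:
   - it is tentative at its position;
   - it passes every row that it uses;
   - each of those rows has accepted load at most $C-1$ so far in this epoch.

**Lemma 4.** *Under A1 to A3, if $n>B$, the expected reward accepted in an epoch is at least $(1-23\eta)\frac Tn\mathrm{OPT}$.*

**Theorem 1.** *Under A1 to A3, Algorithm 2 makes irrevocable decisions $\hat x\in\{0,1\}^n$ with $A\hat x\le B\mathbf 1$ and*
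$$\mathbb E[\rho(\hat x)]\le180\sqrt{\frac{1+\ln s}B}.$$
*Its expected total running time is $O(N)$.*

*Remark 2.* Agrawal et al. (2014) show that expected gap $\varepsilon$ requires $B=\Omega(\varepsilon^{-2}\log m)$, and Kleinberg (2005) shows that it requires $B=\Omega(\varepsilon^{-2})$ for $m=1$. Taking $m=s$ shows that Theorem 1 is optimal up to its constant, even among algorithms with unlimited computation.

*Remark 3.* Theorem 1 also holds when each of the $n$ requests offers several columns, of which at most one may be accepted. Here $N$ counts the nonzeros of all columns. The changes are listed at the end of **Section A.3**.

### 3.3 Improvement by Variable Duplication

Following Gao et al. (2023), copy each column $K$ times and multiply the capacities by $K$. The optimum becomes $K\cdot\mathrm{OPT}$ and $s$ is unchanged. Running Algorithm 2 on a random order of the copies and averaging their decisions gives the following.

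**Corollary 1.** *Under A1 and A2, for any integer $K\ge1$, a feasible $\hat x\in\{0,\frac1K,\dots,1\}^n$ with $\mathbb E[\rho(\hat x)]\le180\sqrt{L/(KB)}$ can be found in $O(KN)$ expected time.*

To improve on $1/\sqrt K$, we let each copy start from the decision of the previous one. Fix $\varepsilon\in(0,1/8]$, and put $R=s/\varepsilon$ and $\bar c=\max_jc_j$.

We first split each row by density. For every integer $k$ with $R^{k+1}>\varepsilon\bar c/N$ and $R^k<n\bar c$, form a row $q=(i,k)$ that keeps the entries of row $i$ with density in $[R^k,R^{k+2})$. Its *scale* is $r_q=R^k$. Let $\tilde A$ consist of the nonempty rows so formed.

**Lemma 5.** *Under A1 and A2, the matrix $\tilde A$ has at most $2N$ nonzeros and can be built in $O(N)$ time. Every column satisfies $\sum_q\tilde a_{qj}r_q\le2sc_j$. For every $x\in[0,1]^n$,*
$$P(x;B)\le\varepsilon\,\mathrm{OPT}+\varepsilon\langle c,x\rangle+R\sum_qr_q[(\tilde Ax)_q-B]_+ .$$

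The copies of each column arrive as an independent Poisson process of rate one on $[0,K]$. The parameters are
$$\Lambda=\ln(1+4sR),\qquad K_0=\frac{4\sqrt{\Lambda/B}+8\Lambda/B}\varepsilon,\qquad K=K_0+2\ln\frac2\varepsilon,$$
$$\alpha(t)=\min\{1,\tfrac\varepsilon2e^{t/2}\},\qquad H(t)=\int_0^t\alpha,\qquad H=H(K)=K_0+2-\varepsilon,$$
$$\sigma=\frac\Lambda{\varepsilon BH},\qquad \tau=\frac1{\varepsilon H}.$$

**Algorithm 3: Accelerated duplication**

1. Start from $x(0)=0$. Maintain implicitly
$$X(t)=\int_0^t\alpha x\,dt'+2\int_0^t\alpha\,dx,\qquad u(t)=\tilde AX(t)-BH(t)\mathbf 1,$$
$$y_q(t)=\frac{r_q}{2s}\big(e^{\sigma[u_q(t)]_+}-1\big).$$
The second integral sums the jumps of $x$, weighted by $\alpha$.
2. When a copy of column $j$ arrives at time $t$, compute $g_j=c_j-\langle\tilde a_j,y(t-)\rangle$. Replace $x_j$ by the projection of $x_j+\tau\alpha(t)g_j/c_j$ onto $[0,1]$.
3. Let $\hat x$ be the repair of $\bar x=X(K)/((1+\varepsilon)H)$ at capacity $B$. Let $\bar y=\frac1H\int_0^K\alpha y\,dt$ and $\hat y_i=\frac1{1-\varepsilon}\sum_k\bar y_{(i,k)}$. Output $(\hat x,\hat y)$.

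A copy that repeats the previous decision causes no jump in the prices, which is the source of the faster rate. All prices start at zero, so the analysis has no initial term proportional to $m$.

**Theorem 2.** *Under A1 and A2, for $\varepsilon\in(0,1/8]$, Algorithm 3 outputs a feasible $\hat x$ and a vector $\hat y\ge0$ with*
$$\mathbb E\langle c,\hat x\rangle\ge(1-4\varepsilon)\,\mathbb Ef(\hat y)\ge(1-4\varepsilon)\,\mathrm{OPT}.$$
*Its expected running time is $O(KN)$, where*
$$K=2\ln\frac2\varepsilon+\frac{4\sqrt{\Lambda/B}+8\Lambda/B}{\varepsilon},\qquad \Lambda=\ln\Big(1+\frac{4s^2}\varepsilon\Big).$$

**Corollary 2.** *Let $A\ge0$ have $N$ nonzeros, at most $s$ in each column, and no zero row or column. Let $b,c>0$ and $\varepsilon\in(0,1/2]$. A Las Vegas algorithm finds $x,y\ge0$ with*
$$Ax\le b,\qquad A^\top y\ge c,\qquad \langle c,x\rangle\ge(1-\varepsilon)\langle b,y\rangle$$
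*in $O(N\log(s/\varepsilon)/\varepsilon)$ expected time.*

*Remark 4.* For bounded $s$, this is $O(N\varepsilon^{-1}\log\varepsilon^{-1})$, the bound that Duan and Pettie (2014) obtained for weighted matching. It now applies, with arbitrary coefficients, to the LP relaxations of generalized assignment (in its maximization form), bounded-rank hypergraph matching and bounded-frequency set cover.

*Remark 5.* Consider the regime of Gao et al., with bounded rewards and $B=\Theta(n)$, restricted to nonnegative data. Their gap and violation are both $\widetilde O(m/K+\sqrt{mn/K})$. Corollary 1 gives additive gap $O(\sqrt{nL/K})$. Theorem 2 gives $\widetilde O(\sqrt n/K)$ once $K$ exceeds a sufficiently large multiple of $\log n$. Neither has any violation.

## 4 Application: Sifting for Linear Programs

Sifting (Bixby et al., 1992) solves an LP with $n\gg m$ through a sequence of working problems on subsets $\mathcal W$ of the columns. Gao et al. initialize $\mathcal W=\{j:\hat x_j\ge1/K\}$ from the duplicated online run, and they observe experimentally that this set is small and useful. With Algorithm 2, the same rule has a worst-case guarantee.

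**Corollary 3.** *Normalize a standard packing LP as in Remark 1, and take $\hat x$ from Corollary 1. Then $\mathcal W=\{j:\hat x_j\ge1/K\}$ has at most $Km$ columns. The first working problem has expected value at least $(1-180\sqrt{L/K})\,\mathrm{OPT}$.*

*Proof.* The set $\mathcal W$ is the support of $\hat x$, which gives the bound on the value. Every column has an entry equal to $1$, so $|\mathcal W|\le K\langle\mathbf 1,\hat x\rangle\le K\langle\mathbf 1,A\hat x\rangle\le Km$. ∎

Corollary 2 supplies a feasible, near-optimal anchor for dual stabilization. These statements concern initialization, and we do not bound the number of later sifting rounds.

## 5 Conclusions

For packing LPs in random order, the optimal rate is attainable in linear time. Offline, duplication with revised decisions gives a solver whose number of passes depends only on the accuracy, the column sparsity and the capacity ratio. Both results charge infeasibility to the reward that it displaces.

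The results have limits. Unlike the method of Gao et al., ours require nonnegative data. Unlike the algorithm of Kesselheim et al., Algorithm 2 must know $s$ and $B$. It also stores past columns, and its time bound is a total over all arrivals. We have not optimized the constants, analyzed finite precision or run experiments.

# Appendix

**Structure of the Appendix.** **Section A.1** collects auxiliary results and proves Lemma 1. **Sections A.2 to A.4** prove the results of Sections 3.1 to 3.3, in that order.

## A.1 Auxiliary Results

Let $U$ be a sum of independent $[0,1]$-valued variables with $\mathbb EU=\mu$. The Chernoff bounds state that, for $h>0$,
$$\Pr(U\le\mu-h)\le e^{-h^2/(2\mu)},\qquad \Pr(U\ge\mu+h)\le e^{-h^2/(2(\mu+h))}.\tag{2}$$

Now let $U$ be the sum of a sample drawn without replacement from numbers in $[0,1]$, again with $\mathbb EU=\mu$. By Hoeffding (1963, Theorem 4), its moment generating function is at most that of sampling with replacement. Hence, for $0<\eta\le1$,
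$$\mathbb Ee^{\eta U}\le e^{(e^\eta-1)\mu}\le e^{\eta(1+\eta)\mu}.\tag{3}$$

The function $F(z)=e^z-1-z$ is convex and nonnegative. Its tangent at $h\ge0$ gives
$$F(z)\ge(e^h-1)[z-h]_+ .\tag{4}$$

The next lemma bounds a tail in proportion to a mean. This allows us to sum over all rows and densities using (1).

**Lemma 6.** *Let $D$ be a bounded random variable with $\mathbb Ee^{\eta D}\le1$, where $\eta>0$. If $\eta g\ge L$, then $\mathbb E[D-g]_+\le-\mathbb ED/s$.*

*Proof.* By (4),
$$\eta(e^{\eta g}-1)\,\mathbb E[D-g]_+\le\mathbb EF(\eta D)\le-\eta\,\mathbb ED.$$
Finally, $e^{\eta g}-1\ge es-1\ge s$. ∎

### Proof of Lemma 1

Let $e_i=(e_{ij})_j$. The columns of density at least $r$ form a prefix of the order, so $\ell_i(e_i,r)=[\ell_i(x,r)-C]_+$. Integrating over $r$ gives $\sum_jc_je_{ij}=P_i(x;C)$.

Suppose that $0\le z\le x$ and that $x-z$ has load at most $C$ in row $i$. Then $\ell_i(z,r)\ge[\ell_i(x,r)-C]_+$ for every $r$. Integrating gives $\langle c,z\rangle\ge P_i(x;C)$, which proves part 1.

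For part 2, $\hat x\le x-e_i$ gives feasibility in row $i$, and $\max_ie_{ij}\le\sum_ie_{ij}$ gives the bound on the reward. The column at which the cumulative load crosses $C$ is a weighted median. It can be found in time linear in the length of the row (Balas and Zemel, 1980). ∎

## A.2 Proof of Results in Section 3.1

Whenever $\eta\le1/23$, the parameters satisfy
$$C\le2\Gamma,\qquad \eta^2\Gamma\ge L\ge1.\tag{5}$$

### Proof of Lemma 2

Let $\Phi_t=(\beta_t/s)\langle\mathbf 1,w^{t+1}\rangle$, so that $\Phi_0=0$. A column uses at most $s$ rows, and $\beta_{t-1}=(1+\eta d)\beta_t$. Therefore
$$\Phi_t-\Phi_{t-1}\le x_t\big(\langle a_t,y^t\rangle+\beta_tc_t\big)-d\langle\mathbf 1,y^t\rangle .$$
By the choice of $x_t$,
$$c_tx_t-(\Phi_t-\Phi_{t-1})\ge d\langle\mathbf 1,y^t\rangle+[(1-\beta_t)c_t-\langle a_t,y^t\rangle]_+ .$$
After summing over $t$, it remains to show that $\Phi_T\ge2P(x;C_0)$.

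Fix a row $i$, and let $G_t=\sum_{t'>t}a_{it'}x_{t'}$ be the load accepted after step $t$. Since $1+\eta a\ge(1+\eta)^a$ for $a\in[0,1]$, unrolling the update gives
$$w_i^{T+1}\ge\sum_{t:\,x_t=1,\ a_{it}>0}c_t(1+\eta)^{G_t}.$$

Remove the columns in this sum that have $G_t>C_0-1$. If any column remains, the earliest one has $a_{it}+G_t\le C_0$, so the remaining load is at most $C_0$. Lemma 1 then gives
$$P_i(x;C_0)\le(1+\eta)^{-(C_0-1)}w_i^{T+1}.$$

By (5),
$$(C_0-1)\ln(1+\eta)\ge(1+2\eta-\eta^2)(1-\eta/2)\,\eta\Gamma\ge(1+\eta)\eta\Gamma\ge\eta\Gamma+L.$$
Also $\beta_T\ge e^{-\eta\Gamma}$. Hence $\Phi_T\ge(e^L/s)\,P(x;C_0)\ge2P(x;C_0)$. ∎

### Proof of Lemma 3

Fix $t$, and let $J$ be the set of columns not drawn before step $t$. It is a uniformly random set of size $k=n-t+1\ge T$. Let $\mathrm{OPT}_J$ be the value of the LP on $J$ with capacity $kd$.

Given the past, $y^t$ is fixed and the next column is uniform in $J$. By weak duality, the $t$-th summand in Lemma 2 has conditional expectation at least $(1-\beta_t)\mathrm{OPT}_J/k$.

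We next bound $\mathbb E\,\mathrm{OPT}_J$. The bound is a variant of Lemma 1 of Kesselheim et al. (2014). Let $x^*$ be optimal and let $\kappa=(1-2\eta)/(1+11\eta)$. Let $z$ equal $\kappa x^*$ on $J$ and zero elsewhere.

For fixed $i$ and $r$, the load $U=\ell_i(z,r)$ has mean
$$\mu\le\kappa kB/n=(1-2\eta)kd.$$
By (3) and (5), Lemma 6 applies to $D=U-(1+\eta)\mu$ and $g=\eta kd\ge\eta\Gamma$. Since $(1+\eta)\mu+g\le kd$,
$$\mathbb E[U-kd]_+\le\mathbb E[D-g]_+\le\eta\mu/s .$$

Integrate over $r$, sum over $i$ and use (1). This gives $\mathbb EP(z;kd)\le\eta\,\mathbb E\langle c,z\rangle$. By Lemma 1,
$$\mathbb E\,\mathrm{OPT}_J\ge(1-\eta)\kappa\tfrac kn\mathrm{OPT}\ge(1-14\eta)\tfrac kn\mathrm{OPT}.$$

Finally, $\sum_t\beta_t\le1/(\eta d)=T/(\eta\Gamma)\le\eta T$. Summing over $t$ proves the lemma. ∎

## A.3 Proof of Results in Section 3.2

### Proof of Lemma 4

The claim is trivial if $\eta>1/23$, so assume otherwise. Condition on the tie-breaking labels.

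Each position $t$ carries a training column, a validation column and a live column. These $3T$ columns form a uniform sample without replacement. They are independent of the order in which the live positions arrive. We generate that order from independent uniform arrival times in $[0,1]$.

Let $x$, $x'$ and $x''$ indicate the tentative training, validation and live columns. The three columns at position $t$ are exchangeable given the earlier training columns, which determine $y^t$. Hence
$$V:=\mathbb E\langle c,x\rangle=\mathbb E\langle c,x'\rangle=\mathbb E\langle c,x''\rangle .$$

**Step 1: the repair cost transfers to the validation columns.** Fix $i$ and $r$. Let $\xi_t,\xi'_t\in[0,1]$ be the contributions of position $t$ to $S=\ell_i(x,r)$ and $S'=\ell_i(x',r)$.

Let $\mathbb E_t$ denote expectation given the earlier training and validation columns. Under this conditioning the pair $(\xi_t,\xi'_t)$ is exchangeable, so
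$$\mathbb E_t\,e^{\eta(\xi_t'-(1+2\eta)\xi_t)}=\mathbb E_t\Big[e^{-\eta^2(\xi_t+\xi_t')}\cosh\big(\eta(1+\eta)(\xi_t'-\xi_t)\big)\Big]\le1 .$$
The inequality uses $\cosh z\le e^{z^2/2}$, $(\xi'_t-\xi_t)^2\le\xi_t+\xi'_t$ and $(1+\eta)^2\le2$.

Thus $D=S'-(1+2\eta)S$ satisfies $\mathbb Ee^{\eta D}\le1$ and $\mathbb ED=-2\eta\,\mathbb ES$. By (5), $(1+2\eta)C_0+\eta\Gamma\le C_1-1$, and so
$$[S'-(C_1-1)]_+\le(1+2\eta)[S-C_0]_++[D-\eta\Gamma]_+ .$$
Apply Lemma 6, integrate over $r$, sum over $i$ and use (1):
$$\mathbb EP(x';C_1-1)\le(1+2\eta)\,\mathbb EP(x;C_0)+2\eta V.\tag{6}$$

For Steps 2 and 3, condition on all training columns and on the unordered pair of validation and live columns at each position. This determines which of these $2T$ columns are tentative. Independent fair coins decide which member of each pair is live.

**Step 2: reward lost to the row tests.** Let $p$ be a tentative column in one of the pairs, and let $i$ be a row that it uses. Let $W_{ip}$ be the load in row $i$ of the tentative validation columns from other pairs that precede $p$ in density order. This load is independent of the coin of $p$.

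If $p$ is live and fails row $i$, then $W_{ip}>C_1-1$, because its partner contributes at most $1$. Therefore
$$\Pr(p\text{ is live and fails row }i)\le\Pr(p\text{ is a validation column and }W_{ip}>C_1-1).$$

On the latter event, $e_{ip}=1$ in Lemma 1 applied to $x'$ at capacity $C_1-1$. Multiply by $c_p$ and sum over $p$ and $i$. The expected reward of the tentative live columns that fail some row is then at most $\mathbb EP(x';C_1-1)$.

**Step 3: reward lost to full rows.** Take $p$ and $i$ as in Step 2. Condition further on $p$ being live and arriving at time $v$. Put
$$h=2\eta\Gamma+(1-v)\Gamma/4,\qquad M=C_1+h\in[\Gamma,2\Gamma].$$

List, in density order, the tentative columns of the other pairs that use row $i$. Let $Q$ be the shortest prefix whose load exceeds $2M$, or the whole list if there is no such prefix. The load of $Q$ is at most $2M+1$.

Let $U$ be the load of the validation columns in $Q$. Let $U'$ be the load of the live columns in $Q$ that arrive before $v$. Each is a sum of independent $[0,1]$-valued variables, one per pair.

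If $Q$ is the whole list, or if $U>C_1$, then every column accepted in row $i$ before $p$ in this epoch lies in $Q$. So $p$ can find accepted load above $C-1$ in row $i$ only in one of two cases.

- *The load of $Q$ exceeds $2M$ and $U\le C_1$.* Here $\mathbb EU>M$. The function $(\mu-C_1)^2/\mu$ increases for $\mu>C_1$, so by (2) this has probability at most $e^{-h^2/(2M)}$.
- *$U'>C-1$.* We have $\mathbb EU'\le v(M+\frac12)\le M+\frac12-(1-v)\Gamma$. Hence
$$\mathbb EU'+h\le(1+10\eta)\Gamma+\tfrac12\le C-1,$$
where the last step uses $\eta\Gamma\ge1/\eta\ge23$. By (2), this case has probability at most $e^{-h^2/(2C)}$.

By (5), each of the two bounds is at most
$$e^{-h^2/(4\Gamma)}\le e^{-L}e^{-(1-v)^2\Gamma/64}.$$
Sum over the at most $s$ rows of $p$ and average over $v$. A tentative live column meets a full row with probability at most
$$2s\,e^{-L}\cdot4\sqrt{\pi/\Gamma}\le6/\sqrt\Gamma\le6\eta .$$

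**Conclusion.** By Steps 2 and 3 and by (6), the expected accepted reward is at least
$$(1-8\eta)V-(1+2\eta)\,\mathbb EP(x;C_0)\ \ge\ (1-8\eta)\big(V-2\,\mathbb EP(x;C_0)\big).$$
Here we used $1+2\eta\le2(1-8\eta)$. Lemma 3 completes the proof. ∎

### Proof of Theorem 1

If $n\le B$, accepting everything is feasible and optimal. Assume that $n>B$.

**Feasibility.** Each epoch uses at most its capacity in every row, and these capacities sum to at most $B$.

**Gap.** Let $T_k$ be the length of epoch $k$. The epochs cover all but two arrivals. Since $n_{k+1}-2\le\frac23(n_k-2)$, we have $T_k\le n_k-2\le(2/3)^kn$. Lemma 4 gives
$$\mathbb E[\rho(\hat x)]\le\frac2n+23\sqrt{\frac{2L}B}\sum_k\sqrt{\frac{T_k}n}\le\Big(2+\frac{23\sqrt2}{1-\sqrt{2/3}}\Big)\sqrt{\frac LB}\le180\sqrt{\frac LB}.$$

**Time.** An epoch involves $3T$ columns, which have $3TN/n$ nonzeros in expectation. Records are created and cleared only for the rows that these columns use. The validation column at position $t$ is priced during step $t$ of training. Training, validation and the weighted medians therefore take time linear in the number of these nonzeros.

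A live column needs $w_i^t$ at a uniform position $t$ that is independent of the arrival sequence. Suppose that row $i$ was updated $k_i\ge1$ times. Divide $\{1,\dots,T\}$ into $k_i$ intervals of length at most $2T/k_i$, and store for each a pointer to the last update before it. A lookup scans only the updates inside one interval, and their expected number is at most $2$.

An epoch thus costs $O(TN/n)$ in expectation, and the total is $O(N)$. ∎

**Several columns per request (Remark 3).** The tentative column of a request is a maximizer of $(1-\beta_t)c-\langle a,y^t\rangle$, chosen by a fixed rule, provided that the maximum is positive. If $n\le B$, accept the best column of each request.

Lemma 2 holds with the positive part maximized over the columns of the request. This is the term that appears in weak duality for the LP with one choice constraint per request. In Lemma 3, a request contributes at most $1$ to $\ell_i(z,r)$, because its entries of $x^*$ sum to at most $1$. Repair only lowers entries, so it preserves the choice constraints. Lemma 4 involves only tentative columns and is unchanged.

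## A.4 Proof of Results in Section 3.3

### Proof of Lemma 5

Each entry belongs to at most two split rows, and in each of them $\tilde a_{qj}r_q\le c_j$. This gives the count of nonzeros and the column bound. There are $O(1+\log N)$ admissible values of $k$, so counting sorts by $k$ and by $i$ build $\tilde A$ in $O(N)$ time.

To bound $P(x;B)$, split its integral into the intervals $[R^k,R^{k+1})$.

- The intervals with $R^{k+1}\le\varepsilon\bar c/N$ contribute at most $\varepsilon\bar c$ in total, because $\sum_i\ell_i(x,r)\le N$. Every unit vector is feasible, so $\bar c\le\mathrm{OPT}$.
- The intervals with $R^k\ge n\bar c$ contribute nothing, because there $\ell_i(x,r)\le\sum_jc_j/r\le1\le B$.
- On every other interval, $\ell_i(x,r)\le(\tilde Ax)_{(i,k)}+\ell_i(x,Rr)$, where an empty split row has load zero. Hence
$$[\ell_i(x,r)-B]_+\le[(\tilde Ax)_{(i,k)}-B]_++\ell_i(x,Rr).$$

The $k$-th interval has length at most $R\cdot R^k$. By (1), the terms $\ell_i(x,Rr)$ contribute at most $(s/R)\langle c,x\rangle=\varepsilon\langle c,x\rangle$ in total. Adding the contributions proves the bound. ∎

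### Proof of Theorem 2

Since $H\ge K_0$, the parameters satisfy
$$\sigma\le\tfrac18,\qquad \sigma\tau\le\tfrac1{16}.$$

Integration by parts gives
$$X(t)=\int_0^t(\alpha-2\alpha')x\,dt'+2\alpha(t)x(t).$$
The coefficient $\alpha-2\alpha'$ is $0$ before time $K-K_0$ and $1$ afterwards. Therefore
$$0\le X_j(t)\le K_0+2\le(1+\varepsilon)H.$$
So $\bar x\in[0,1]^n$, the output $\hat x$ is feasible, and all the processes below are bounded.

Define the potential
$$\Psi(t)=\langle c,X(t)\rangle-\sum_q\phi_q(u_q(t)),\qquad \phi_q(u)=\frac{r_q}{2s\sigma}F(\sigma[u]_+).$$
Then $\Psi(0)=0$ and $y_q=\phi_q'(u_q)$.

For every time $t$, let $g_j(t)=c_j-\langle\tilde a_j,y(t-)\rangle$. Let $\Delta_j(t)$ be the change that $x_j$ would undergo if a copy arrived at $t$. The projection ensures that $\Delta_j$ has the sign of $g_j$ and that $|\Delta_j|\le\min\{1,\tau\alpha|g_j|/c_j\}$. Hence
$$|g_j|\Delta_j^2\le g_j\Delta_j,\qquad c_j\Delta_j^2\le\tau\alpha g_j\Delta_j.\tag{7}$$
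Its optimality condition states that, for all $z\in[0,1]$,
$$\alpha g_j(z-x_j-\Delta_j)\le\frac{c_j}\tau\Delta_j(z-x_j-\Delta_j).\tag{8}$$

**Step 1: growth of the potential.** Between arrivals,
$$\frac{d\Psi}{dt}=\alpha\Big(B\langle\mathbf 1,y\rangle+\sum_jg_jx_j\Big).$$

At an arrival of column $j$, the value $u_q$ jumps by $\delta_q=2\alpha\tilde a_{qj}\Delta_j$, and $\sigma|\delta_q|\le\frac14$. The derivative $\phi'_q$ is locally Lipschitz, and almost everywhere
$$\phi_q''(u)\le\sigma\frac{r_q}{2s}e^{\sigma[u]_+}=\sigma\Big(\phi_q'(u)+\frac{r_q}{2s}\Big).$$
Along the jump, this bound changes by a factor of at most $e^{1/4}<2$. Therefore
$$\phi_q(u_q+\delta_q)\le\phi_q(u_q)+y_q\delta_q+\sigma\Big(y_q+\frac{r_q}{2s}\Big)\delta_q^2 .$$

Since $\tilde a_{qj}\le1$, Lemma 5 gives
$$\sum_q\tilde a_{qj}^2\Big(y_q+\frac{r_q}{2s}\Big)\le\langle\tilde a_j,y\rangle+c_j\le2c_j+|g_j|.$$
By (7) and $\alpha\le1$, the jump of $\Psi$ is therefore at least
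$$2\alpha g_j\Delta_j-4\sigma\alpha^2\Delta_j^2(2c_j+|g_j|)\ \ge\ (2-8\sigma\tau-4\sigma)\,\alpha g_j\Delta_j\ \ge\ \alpha g_j\Delta_j .$$

For a bounded predictable process, the sum over the arrivals of a rate-one Poisson process has the same expectation as the time integral. Consequently,
$$\mathbb E\Psi(K)\ge\mathbb E\int_0^K\alpha\Big(B\langle\mathbf 1,y\rangle+\sum_jg_j(x_j+\Delta_j)\Big)dt.\tag{9}$$

**Step 2: the potential dominates the dual value.** Fix $j$, and put
$$M_j=\int_0^K\Delta_j\,dt,\qquad z_j=\mathbb I\{(1-\varepsilon)c_j>\langle\tilde a_j,\bar y\rangle\}.$$
Inequality (8) holds pathwise, so we may take $z=z_j$ in it. Integrate, and use $z_jM_j\le z_j+M_j^2/4$:
$$\int_0^K\alpha g_j(x_j+\Delta_j)\,dt\ge z_j\Big(\int_0^K\alpha g_j\,dt-\frac{c_j}\tau\Big)+\frac{c_j}\tau\Big(\int_0^K\Delta_j(x_j+\Delta_j)\,dt-\frac{M_j^2}4\Big).\tag{10}$$

The last bracket has nonnegative expectation. Indeed, $x_j(t)-\int_0^t\Delta_j$ is a compensated Poisson integral, and $x_j^2$ jumps by $2x_j\Delta_j+\Delta_j^2$ at an arrival. Hence
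$$\mathbb E(x_j(K)-M_j)^2=\mathbb E\int_0^K\Delta_j^2\,dt,\qquad \mathbb E\,x_j(K)^2=\mathbb E\int_0^K(2x_j\Delta_j+\Delta_j^2)\,dt .$$
The claim follows from $M_j^2/4\le\frac12x_j(K)^2+\frac12(x_j(K)-M_j)^2$.

Since $1/\tau=\varepsilon H$, the first term on the right of (10) equals $H[(1-\varepsilon)c_j-\langle\tilde a_j,\bar y\rangle]_+$. The definition of $\hat y$ gives
$$\langle\mathbf 1,\bar y\rangle=(1-\varepsilon)\langle\mathbf 1,\hat y\rangle,\qquad \langle\tilde a_j,\bar y\rangle\le(1-\varepsilon)\langle a_j,\hat y\rangle .$$
Substituting into (9), we obtain
$$\mathbb E\Psi(K)\ge(1-\varepsilon)H\,\mathbb Ef(\hat y).\tag{11}$$

**Step 3: the potential pays for the repair.** We have $\sigma\varepsilon BH=\Lambda$ and $e^\Lambda-1=4sR$. By (4),
$$\phi_q(u_q(K))\ge2Rr_q[u_q(K)-\varepsilon BH]_+=2(1+\varepsilon)H\cdot Rr_q[(\tilde A\bar x)_q-B]_+ .$$
Lemmas 1 and 5 now give
$$\langle c,\hat x\rangle+\varepsilon\,\mathrm{OPT}\ \ge\ \frac{(1-\varepsilon)\langle c,X(K)\rangle-\frac12\sum_q\phi_q(u_q(K))}{(1+\varepsilon)H}\ \ge\ \frac{(1-\varepsilon)\Psi(K)}{(1+\varepsilon)H}.$$

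Take expectations and apply (11). Since $(1-\varepsilon)^2/(1+\varepsilon)\ge1-3\varepsilon$ and $\mathrm{OPT}\le f(\hat y)$, we conclude that $\mathbb E\langle c,\hat x\rangle\ge(1-4\varepsilon)\,\mathbb Ef(\hat y)$.

**Step 4: running time.** Generate the arrivals with exponential waiting times of rate $n$ and uniformly chosen columns.

Between two arrivals that use row $q$, the value $u_q$ is an affine function of $H(t)$ with slope $v_q=(\tilde Ax)_q-B$. It therefore suffices to store $u_q$, $v_q$ and $H(t)$ at the last such arrival.

Over such an interval, $\int\alpha y_q\,dt$ equals the change in $\phi_q(u_q)$ divided by $v_q$. If $v_q=0$, it equals $y_q$ times the change in $H(t)$. Each $X_j$ is likewise affine in $H(t)$ between arrivals of column $j$.

An arrival thus costs time proportional to the number of nonzeros of $\tilde a_j$, and the expected total is $O(KN)$. Splitting the rows, the final updates and the repair take $O(N)$ time. ∎

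### Proof of Corollary 2

Normalize as in Remark 1, so that $B=1$. Run Algorithm 3 with parameter $\varepsilon'=\varepsilon/16$, for which $K=O(\log(s/\varepsilon)/\varepsilon)$.

The gap $f(\hat y)-\langle c,\hat x\rangle$ is nonnegative. By Theorem 2, its expectation is at most
$$\frac{4\varepsilon'}{1-4\varepsilon'}\,\mathrm{OPT}\le\frac\varepsilon2\,\mathrm{OPT}.$$
By Markov's inequality, $\langle c,\hat x\rangle\ge(1-\varepsilon)f(\hat y)$ with probability at least $1/2$. We check this condition in $O(N)$ time and repeat independently until it holds. The expected total time is $O(KN)$.

Finally, for each $j$, add $[c_j-\langle a_j,\hat y\rangle]_+$ to the price of one row in which column $j$ has entry $1$. The resulting vector $y$ satisfies $A^\top y\ge c$ and $\langle\mathbf 1,y\rangle=f(\hat y)$. Undoing the scaling gives the required pair. ∎
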